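# Sharp Bounds Across Causal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction replaces detailed measurements by coarser variables, and inference is then carried out on the coarse data. Xia and Bareinboim (2024) showed that, under their abstract invariance condition, a query is identifiable across the abstraction exactly when it is identifiable in the high-level graph. Most counterfactual queries are not identifiable, and for them the theorem does not say whether the discarded detail matters. In this paper, we determine when the duality extends from point identification to sharp bounds. For every cluster diagram and every collection of experiments that includes the observational regime, we give a polynomial-time graphical criterion and prove a dichotomy. If each compressed cluster meets the criterion, every counterfactual query has the same identified set at both levels, for all positive data. If one cluster fails it, some compression of that cluster turns bounds of width at most $\varepsilon$ into bounds of width at least $1-2\varepsilon$, for any prescribed $\varepsilon>0$, although the invariance condition holds.

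## 1 Introduction

Data are often recorded in more detail than a causal question calls for. A physician reduces a scan to a diagnosis, and a nutritionist reduces a meal to a calorie count. The theory of causal abstractions explains when the reduced variables form a structural causal model (SCM) of their own (Rubenstein et al. 2017; Beckers and Halpern 2019). An analyst who does not know the true model faces a second question: can as much be learned from the reduced data as from the original data?

Xia and Bareinboim (2024) answered this question for point identification. They assume a cluster diagram, or C-DAG (Anand et al. 2023), and the abstract invariance condition (AIC), under which merged values have the same high-level effects. Their Dual Abstract ID theorem equates identification across the abstraction with classical identification in the high-level graph. Their algorithm minimizes and maximizes the query over high-level neural models, and it reports failure if the two values differ. They later extended the duality to abstractions that violate the AIC, again for point identification (Xia and Bareinboim 2025).

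When the two values differ, they still bound the query. These bounds need not be the best available, because detail that has no causal effect can carry information about unobserved confounders. Such gains and losses have been studied in particular graphs, mainly the instrumental variable graph (see App. B). To our knowledge, no general characterization was available.

Our contributions are as follows. In Sec. 2, we define the identified sets at the two levels and restate the Dual Abstract ID theorem in terms of them. In Sec. 3, we introduce *safe* clusters and show that safety is necessary and sufficient for the two sets to agree for all abstractions, positive data and queries. We also show that the worst-case loss is total whenever safety fails. The number and arrangement of the confounders are unrestricted. All proofs are in App. A.

### 1.1 Preliminaries

Let $\mathcal G$ be a C-DAG, that is, an acyclic graph with directed and bidirected edges whose node set $V$ consists of clusters. Each cluster is treated as one finite-valued variable, and nothing is assumed about its interior. Variables outside all clusters count as unobserved.

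We write $pa(u)$ for the parents of $u$, and call $u$ a *root* if it has none. The words *adjacent*, *clique*, *connected* and *component* always refer to bidirected edges. A *district* is a component of the graph. The set $N[S]$ consists of $S$ and all nodes adjacent to it, and $N(S)=N[S]\setminus S$. A node $u$ *dominates* $w$ if $N[w]\subseteq N[u]$. It is *universal* if $N[u]$ is its whole district.

**Definition 1 (Model).** A model on $\mathcal G$ with domains $\mathcal D_u$ has one exogenous variable, or *latent*, for each maximal clique. The latents are independent and otherwise arbitrary. Node $u$ reads the set $\lambda_u$ of latents whose cliques contain it, and these determine its *response function* $F_u:\mathcal D_{pa(u)}\to\mathcal D_u$. The joint law of $(F_u)_{u\in V}$ is the *response law*. ∎

This is the usual SCM semantics (Pearl 2009). The response law determines all counterfactual distributions, so we identify models that have the same response law. Write $\lambda_S=\bigcup_{u\in S}\lambda_u$. Disjoint sets with no bidirected edge between them read disjoint latents. If $u$ dominates $w$, then $\lambda_w\subseteq\lambda_u$.

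**Definition 2 (Abstraction and AIC; Xia and Bareinboim 2024, Defs. 6 and 8).** An abstraction $\tau$ consists of surjections $\tau_u:\mathcal D^L_u\to\mathcal D^H_u$ from low-level to high-level domains. It *compresses* $u$ if $\tau_u$ is not injective. A low-level model $\mathcal M$ with responses $F^L_u$ satisfies the AIC if there are high-level responses $F_u$ with
$$\tau_u(F^L_u(p))=F_u(\tau(p))\quad\text{for all }u\text{ and }p.$$
These responses form a high-level model $\tau(\mathcal M)$, and we call $\mathcal M$ a *lift* of it. ∎

All low-level models below satisfy the AIC.

**Definition 3 (Design, Data, Query).** A *design* $\mathbb Z$ is a family of subsets of $V$ that contains $\emptyset$. The *data* $\mathbb Z(\mathcal M)$ are the distributions $P(x_{V\setminus Z}\mid do(x_Z))$ for all $Z\in\mathbb Z$ and all $x_Z$. They are *positive* if none of these probabilities is zero. A *query* $Q$ is the probability of an event about the high-level response functions. For a low-level model, $Q(\mathcal M)$ means $Q(\tau(\mathcal M))$. ∎

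Each entry $F_u(p)$ is a counterfactual variable. Queries are therefore the probabilities of Boolean combinations of high-level counterfactual statements, such as $P(Y_x=y)$ or $P(Y_1>Y_0)$.

## 2 Identified Sets Across Abstractions

**Definition 4 (Identified Sets).** For a low-level model $\mathcal M$, let
$$\Theta_L(Q;\mathcal M)=\{Q(\mathcal N):\ \mathcal N\text{ low-level},\ \mathbb Z(\mathcal N)=\mathbb Z(\mathcal M)\},$$
$$\Theta_H(Q;\mathcal M)=\{Q(\mathcal M'):\ \mathcal M'\text{ high-level},\ \mathbb Z(\mathcal M')=\mathbb Z(\tau(\mathcal M))\}.$$
The least and greatest elements of each set are its *sharp bounds*. ∎

In words, two analysts make the same assumptions, namely $\mathcal G$ and the AIC. The first keeps the original data and obtains $\Theta_L$. The second abstracts the data and obtains $\Theta_H$. A query is $\tau$-identifiable in the sense of Xia and Bareinboim if $\Theta_H$ is always a single point. Their Theorem 1 is the equivalence of (2) and (3) below.

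**Proposition 1 (Dual Abstract ID, Restated).** We always have $\Theta_L\subseteq\Theta_H$. Moreover, the following are equivalent:

1. $\Theta_L(Q;\mathcal M)$ is a single point for every $\mathcal M$;
2. $\Theta_H(Q;\mathcal M)$ is a single point for every $\mathcal M$;
3. $Q$ is identifiable from $\mathcal G$ and $\mathbb Z$ among high-level models. ∎

For other queries, the inclusion can be far from an equality.

**Example 1.** Take the graph $Z\to X\to Y$ with $X\leftrightarrow Y$, and observational data. Let $Z$ and $K$ be independent and uniform modulo $q$, and let $X=Z+K$. The low-level outcome is $(Y,R)$, where $Y$ is an independent fair coin and $R=K$. The abstraction drops $R$, and the AIC holds. Let $Q=P(Y_{X=0}=1)$.

In any low-level model with these data, $X_z=0$ implies $R_{X=0}=-z$. The $q$ events $\{X_z=0\}$ are thus disjoint, and each has probability $1/q$. Hence
$$Q=\sum_zP(X=0,Y=1\mid z)=\tfrac12 .$$
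The high-level data are uniform, so they also fit models in which $X$ ignores $Z$. In those models, $Y_{X=0}$ is unconstrained whenever $X\ne0$. Thus $\Theta_H$ contains both $\frac1{2q}$ and $1-\frac1{2q}$. ∎

The value of outcome detail in this graph is known (Kitagawa 2021; Mirzanejad 2026). We now find all the graphs and designs in which detail can matter.

## 3 Bounds Across Abstractions

### 3.1 Safe Clusters

Fix a node $v$. Let $D$ be its district, $\Pi=pa(v)$ its parents, and $B=D\setminus N[v]$ its non-neighbors in $D$. Let
$$\mathcal S_v=\{\text{the district of }v\text{ in }\mathcal G-Z:\ Z\in\mathbb Z,\ v\notin Z\}.$$
Note that $D\in\mathcal S_v$. We need three more terms.

- A neighbor $a\in N(v)$ is *exposed* if $a\notin\Pi$, or if $a\notin S$ for some $S\in\mathcal S_v$.
- A node of $D$ is *opaque* if it is exposed or is not a root.
- We write $c\Rightarrow c'$ if $c$ is adjacent to $c'$ but does not dominate it.

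**Definition 5 (Safe Cluster).** A root $v$ is *safe* if it satisfies C1 and C2. A non-root $v$ is *safe* if it satisfies C1, C3, C4 and C5.

- **C1.** $pa(S)\subseteq S\cup\Pi$ for every $S\in\mathcal S_v$.
- **C2.** Either $v$ is universal, or every non-root of $D$ is universal.
- **C3.** $B\cap N[S]\subseteq S\cap\Pi$ for every $S\in\mathcal S_v$.
- **C4.** For all $S,S'\in\mathcal S_v$, some $S''\in\mathcal S_v$ satisfies $(S\cup S')\cap N(v)\subseteq S''$ and $S''\cap N(v)\cap\Pi\subseteq S\cup S'$.
- **C5.** If a component $C$ of $B$ is adjacent to an exposed node, then no $\Rightarrow$-path inside $N[C]$ leads from an opaque node to $C$. Paths of length zero count. ∎

The conditions address the ways in which the detail of $v$ can be informative. If C1 fails, the detail links worlds that differ in a variable $v$ does not listen to, as in Ex. 1. If C4 fails, it links two experiments. If C2, C3 or C5 fails, it reveals which confounder is responsible for the behavior of another node.

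### 3.2 The Dichotomy

**Theorem 1 (Dual Abstract Bounds).** Let $\mathcal G$ be a C-DAG, $\mathbb Z$ a design, and $\Gamma\subseteq V$.

(a) Suppose every node of $\Gamma$ is safe. Let $\tau$ compress only nodes of $\Gamma$, and let $\mathcal M$ have positive data. Then every high-level model with data $\mathbb Z(\tau(\mathcal M))$ has a lift with data $\mathbb Z(\mathcal M)$. In particular,
$$\Theta_L(Q;\mathcal M)=\Theta_H(Q;\mathcal M)\quad\text{for every query }Q.$$

(b) Suppose some $v\in\Gamma$ is not safe. Then for every $\varepsilon>0$ there are finite domains, an abstraction compressing only $v$, a model $\mathcal M$ with positive data, and a query $Q$ such that
$$\Theta_L(Q;\mathcal M)\subseteq[0,\varepsilon]\qquad\text{and}\qquad\max\Theta_H(Q;\mathcal M)\ge1-\varepsilon .$$

Which case holds can be decided in time polynomial in $|V|$ and $|\mathbb Z|$. ∎

In words, compressing safe clusters costs nothing, while compressing an unsafe cluster can make an almost identified query almost unrestricted. No graph has an intermediate worst-case loss. Since (a) lifts the whole response law, it also covers conditional queries, contrasts and joint bounds on several queries.

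The criterion is simple when each district has one confounder.

**Corollary 1 (Clique Districts).** Suppose every district is a clique and $\mathbb Z=\{\emptyset\}$. Then $v$ is safe if and only if every parent of its district that lies outside the district is a parent of $v$. ∎

**Example 2.** In the graph of Ex. 1, the instrument and the treatment are safe and the outcome is not. In the nutrition C-DAG of Xia and Bareinboim (dish $\to$ calories $\to$ BMI, with dish $\leftrightarrow$ BMI), calories and BMI are safe and the dish is not. All three clusters of their Colored MNIST graph are safe. ∎

**Example 3.** In the graph $X\to Y$ with $X\leftrightarrow Y$, both nodes are safe for every design. Under the AIC and positivity, finer records of treatment and outcome therefore cannot improve the bounds of Tian and Pearl (2000) on probabilities of causation. ∎

**Example 4.** In the graph $v\leftrightarrow a\leftrightarrow b$ with $b\to v$ and observational data, $v$ is safe. Adding a node $e$ with $b\leftrightarrow e$ and $e\to v$ gives $a\Rightarrow b$, which violates C5.

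Next, let three roots $a,b,c$ each be a parent and a neighbor of $v$. Then $v$ is safe for observational data. Adding the experiments $\{a,c\}$ and $\{b,c\}$ violates C4, and adding $\{c\}$ as well restores safety. ∎

### 3.3 Neural Bounds

The algorithm NeuralAbstractID (Xia and Bareinboim 2024, Alg. 2) minimizes and maximizes $Q$ over the $\mathcal G$-constrained neural causal models that fit the abstracted data. Thm. 1 says when its two values are the best possible answer.

**Corollary 2 (Sharpness of Neural Bounds).** Assume exact optimization. The two values computed by NeuralAbstractID equal the sharp low-level bounds, for all queries, all positive data and all abstractions compressing only nodes of $\Gamma$, if and only if every node of $\Gamma$ is safe. ∎

## 4 Conclusions

We characterized when inference on abstracted data gives the same bounds as inference on the original data. The table summarizes the results.

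| Setting | Queries | Conclusion |
|---|---|---|
| AIC (Xia and Bareinboim 2024) | identifiable | same value at both levels |
| AIC, compressed clusters safe | all | same identified set at both levels |
| AIC, a compressed cluster unsafe | worst case | width at most $\varepsilon$ becomes at least $1-2\varepsilon$ |

The criterion concerns all queries at once, and the domains in Thm. 1(b) grow as $\varepsilon$ shrinks. A particular query or a particular abstraction may lose nothing at an unsafe cluster. We leave open a criterion for a single query, as well as designs without observational data.

## A Proofs

### A.1 Factors and Response Laws

For $S\subseteq V$ and an assignment $x$ to $V$, define
$$E_S(x)=\{F_u(x_{pa(u)})=x_u\text{ for all }u\in S\},\qquad \phi_S(x)=P(E_S(x)).$$
We call $\phi_S$ a *factor*. Low-level factors are defined in the same way from $F^L$. Let $\mathcal S$ be the family of all districts of the graphs $\mathcal G-Z$ with $Z\in\mathbb Z$.

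**Fact 1 (Tian and Pearl 2002).** The probability $P(x_{V\setminus Z}\mid do(x_Z))$ is the product of $\phi_S(x)$ over the districts $S$ of $\mathcal G-Z$. If these probabilities are all positive, they determine each of those factors. ∎

Hence a model has the same data as a given model with positive data if and only if their factors agree for all $S\in\mathcal S$.

**Fact 2 (Rosset, Gisin and Wolfe 2018; Zhang, Tian and Bareinboim 2022).** For a fixed graph and fixed finite domains, every response law can be realized with latents of bounded finite cardinality. Consequently, the set of response laws is compact. ∎

The AIC only restricts the support of the response law, so it is preserved under limits.

**Fact 3 (Finner 1992).** Suppose three events are determined by independent random variables, and each variable is used by at most two of the events. Then $P(A_1\cap A_2\cap A_3)^2\le P(A_1)P(A_2)P(A_3)$. ∎

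### A.2 Proofs of Sec. 2

*Proof of Prop. 1.* By induction along a topological order, $\tau$ maps the outcome of $\mathcal N$ under $do(x_Z)$ to the outcome of $\tau(\mathcal N)$ under $do(\tau(x_Z))$. Equal low-level data therefore give equal high-level data. This proves the inclusion and $(2)\Rightarrow(1)$. The implication $(3)\Rightarrow(2)$ is immediate.

For $(1)\Rightarrow(3)$, fix a right inverse $\iota_u$ of each $\tau_u$, and lift any high-level model by $F^L_u=\iota_u\circ F_u\circ\tau$. Two high-level models with equal data have lifts with equal data, so by (1) they agree on $Q$. ∎

### A.3 Proofs of Sec. 3: Safe Clusters

**Lemma 1 (One Cluster at a Time).** It suffices to prove Thm. 1(a) when $\Gamma$ is a single node.

*Proof.* List $\Gamma$ as $v_1,\dots,v_k$ in topological order. At level $i$, give $v_1,\dots,v_i$ their low-level domains and all other nodes their high-level domains. The model $\mathcal M$ induces a level-$i$ model $\mathcal M^i$ with positive data. Indeed, the parents of $v_1,\dots,v_i$ are at full resolution, and the AIC supplies the responses of the other nodes.

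The map from level $i$ to level $i-1$ compresses only $v_i$. Along this map $\mathcal M^i$ is a lift of $\mathcal M^{i-1}$, because $v_i$ is not a parent of $v_1,\dots,v_{i-1}$. Starting from the given high-level model, apply the single-node result $k$ times, matching the data of $\mathcal M^i$ at step $i$. A lift of a lift is a lift. ∎

From now on, only $v$ is compressed and $v$ is safe. Let $\mathcal M'$ be a high-level model with the data of $\tau(\mathcal M)$. Any lift of $\mathcal M'$ already has the factors of $\mathcal M$ for the sets $S\in\mathcal S$ that omit $v$. By Fact 1, we only need to match the low-level factors for $S\in\mathcal S_v$.

**Lemma 2 (Roots).** If $v$ is a root, such a lift exists.

*Proof.* By C1, each $S\in\mathcal S_v$ contains its own parents, so its factor is the observational marginal on $S\subseteq D$. It is therefore enough to match the low-level observational law on $D$. Let $X_D$ be the observed high-level value of $D$. It is a function of $\lambda_D$, and it has the same law in $\mathcal M$ and $\mathcal M'$.

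If $v$ is universal, it can compute $X_D$ in $\mathcal M'$. Let it draw its low-level value from the conditional law given $X_D$ in $\mathcal M$.

Otherwise, all non-roots of $D$ are universal. Use the latents of $\mathcal M$ on $D$, and let the roots of $D$ behave as in $\mathcal M$. The non-roots compute the value that $X_D$ would take in $\mathcal M$. With shared fresh noise, they then draw their response functions jointly from the conditional law given $X_D$ in $\mathcal M'$. The drawn responses reproduce $X_D$, so the observational law on $D$ is that of $\mathcal M$. The high-level response law on $D$ is that of $\mathcal M'$. Copy the other districts from $\mathcal M'$. ∎

Now let $v$ be a non-root. For a component $C$ of $B$, we have $\emptyset\ne N(C)\subseteq N(v)$. We also use the following observation:
$$\text{if }c\in N(C)\text{ and }c\Rightarrow b\text{ for no }b\in C,\text{ then }N[C]\subseteq N[c].\tag{1}$$
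Indeed, $c$ dominates each of its neighbors in $C$, so it is adjacent to their neighbors, and $C$ is connected.

**Lemma 3 (Relocating Latents).** Under C5, the response law of $\mathcal M'$ has a realization in which every exposed node $a$ satisfies $F_a=\Psi_a(\lambda_v,X_T)$ for some function $\Psi_a$. Here $T\subseteq D$ is a set of non-opaque nodes, and $X_T$ denotes the values of these roots.

*Proof.* Call a component $C$ of $B$ *relevant* if it is adjacent to an exposed node. For such $C$, let $A(C)$ be the set of nodes reachable from an opaque node by a $\Rightarrow$-path inside $N[C]$. Put $T(C)=N[C]\setminus A(C)$. The nodes of $T(C)$ are not opaque, and $C\subseteq T(C)$ by C5.

No arrow leads from $A(C)$ to $T(C)$. By (1), each node of $A(C)$ is adjacent to all other nodes of $N[C]$, and so it dominates every node of $T(C)$. Also, $A(C)\cup\{v\}$ is a clique.

We claim that, for any other component $C'$,
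$$T(C)\cap N(C')\ne\emptyset\quad\text{implies that }C'\text{ is relevant and }A(C)\subseteq A(C').\tag{2}$$
The nodes of $A(C)$ dominate a neighbor of $C'$, so $A(C)\subseteq N(C')$. The set $A(C)$ contains an exposed node, and the paths that define it stay inside it. This proves (2).

List the distinct sets $A(C)$ as $A_1,A_2,\dots$ in order of nonincreasing size. Group $i$ consists of the components with $A(C)=A_i$. Let $T_i$ be the union of their sets $T(C)$, and let $\Lambda_i$ be the set of latents whose cliques meet one of these components. Only nodes of $A_i\cup T_i$ read $\Lambda_i$. Every maximal clique of $D$ either contains $v$ or meets exactly one component of $B$, and not both.

Suppose $t\in T_i$ reads a latent outside $\lambda_v\cup\Lambda_i$. By (2), that latent lies in some $\Lambda_j$ with $A_i\subsetneq A_j$, so $j<i$. Moreover $t\in A_j$, since otherwise (2) would also give $A_j\subseteq A_i$. By (2) again, $t$ belongs to no $A_j$ with $j>i$.

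We modify the model for $i=1,2,\dots$ in turn. At step $i$, the nodes of $A_i$ switch from $\Lambda_i$ to a copy $\Lambda_i'$, defined as follows. Let $\Omega_i$ consist of the original latents in $\lambda_v\cap\lambda_{T_i}$ and the copies $\Lambda'_j$ with $A_i\subsetneq A_j$. By the previous paragraph, $X_{T_i}$ is a function of $(\Lambda_i,\Omega_i)$, and later steps do not change it. Draw $\Lambda'_i$ from the conditional law of $\Lambda_i$ given $(X_{T_i},\Omega_i)$, using fresh noise shared on the clique $A_i\cup\{v\}$.

This is a valid model. A node of $A_i$ dominates $T_i$, and by induction it can compute the copies in $\Omega_i$. It can therefore compute $X_{T_i}$ and $\Lambda'_i$.

The response law is also unchanged. Let $W$ denote all latents present before step $i$ other than $\Lambda_i$. Then $W$ is independent of $\Lambda_i$, and it determines $\Omega_i$ and all earlier copies. So the law of $\Lambda_i$ given $(X_{T_i},W)$ depends only on $(X_{T_i},\Omega_i)$. It follows that $(\Lambda_i,X_{T_i},W)$ and $(\Lambda_i',X_{T_i},W)$ have the same law. The responses before and after the step are the same function of these two triples.

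Put $T=\bigcup_iT_i$. By induction, every copy is a function of $X_T$ and the enlarged $\lambda_v$. An exposed node lies in $A(C)$ for each component $C$ adjacent to it. Its response therefore uses only $\lambda_v$ and copies. ∎

**Lemma 4 (Non-roots).** If $v$ is a non-root, the required lift exists.

*Proof.* Let $K$ consist of $v$ and the exposed nodes, and let $I=D\setminus K$. Condition C3 for $S=D$ gives $B\subseteq\Pi$, so $I\subseteq\Pi$. For $S\in\mathcal S_v$, put
$$\bar S=S\cup B=I\cup(S\cap K).$$

By C3, $B\setminus S$ is a union of components of $B$ that are not adjacent to $S$. Their neighbors lie outside $S$ and so are exposed. By C5, $B\setminus S$ consists of roots. Thus $\phi_{\bar S}=\phi_S\,\phi_{B\setminus S}$ at either level, and the last factor is a positive observational marginal common to $\mathcal M$ and $\mathcal M'$. Hence $\tau(\mathcal M)$ and $\mathcal M'$ agree on $\phi_{\bar S}$, and it suffices to match the low-level factors of the sets $\bar S$.

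Fix a value $p$ of $\Pi$. For $u\in D$, define $\xi_u$ recursively by evaluating $F_u$ with argument $p_w$ for each parent $w\in\Pi$, and $\xi_w$ for each other parent $w$. By C1, the other parents lie in $D\setminus\Pi\subseteq K$. So $\xi_K$ is a function of $(F_u)_{u\in K}$, and $\xi_v=F_v(p)$. Since $pa(\bar S)\subseteq\bar S\cup\Pi$, every $x$ with $x_\Pi=p$ satisfies
$$E_{\bar S}(x)=\{\xi_I=p_I,\ \xi_K\in\mathrm{Cyl}(S,x)\},\qquad \mathrm{Cyl}(S,x)=\{y\in\mathcal D^H_K: y_{S\cap K}=x_{S\cap K}\}.\tag{3}$$

Consider a nonempty intersection of two such cylinders, for $S$ and $S'$. It is a disjoint union of cylinders for the set $S''$ of C4, because the additional coordinates in $S''\cap K$ are not in $\Pi$ and can take any value. The linear span of the cylinder indicators is therefore closed under products. Such a space of functions on a finite set is spanned by the indicators of disjoint sets, which we call *atoms*.

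Each cylinder is a union of atoms. Each atom lies in a cylinder, so $y_v$ is constant on it. The indicator of an atom $A$ is a linear combination of cylinder indicators. By (3), the event
$$H_A=\{\xi_I=p_I,\ \xi_K\in A\}$$
has the same probability in $\mathcal M$ and $\mathcal M'$. When this probability is positive, let $\nu_A$ be the law of $F_v^L(p)$ given $H_A$ in $\mathcal M$.

Realize $\mathcal M'$ as in Lemma 3, and note that $T\subseteq I$. Node $v$ computes a vector $\hat\xi_K$ by the recursion for $\xi_K$, with $\Psi_a(\lambda_v,p_T)$ in place of each exposed response $F_a$. Then $\hat\xi_v=F_v(p)$ always, and $\hat\xi_K=\xi_K$ whenever $\xi_I=p_I$.

If $\hat\xi_K$ lies in an atom $A$ for which $\nu_A$ is defined, draw $F_v^L(p)$ from $\nu_A$ with fresh noise. Otherwise, choose a fixed preimage of $F_v(p)$. Doing this for every $p$ gives a lift of $\mathcal M'$. In it, $P(H_A,\,F^L_v(p)=w)$ is the same as in $\mathcal M$ for all $A$ and $w$. Summing over the atoms in a cylinder shows that the low-level factors of $\bar S$ agree. ∎

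Lemmas 1, 2 and 4 prove Thm. 1(a).

### A.4 Proofs of Sec. 3: Tools for Unsafe Clusters

Fix an unsafe node $v$ and $0<\varepsilon<1$. Its low-level value will be a pair, consisting of the high-level value and a *residual* that $\tau$ drops. We write $F_v^L(p)=(F_v(p),R(p))$. The events $E_S(x)$ refer to high-level responses. A *competitor* of $\mathcal M$ is a low-level model with the same low-level factors for all $S\in\mathcal S$.

**Lemma 5 (Making the Data Positive).** Suppose a low-level model $\mathcal M$, a high-level model $\mathcal M'$, a high-level event $\mathcal E$ and a set $J\ni v$ satisfy the following.

1. For each $S\in\mathcal S$, the factor $\phi_{S\setminus J}$ of $\mathcal M$ is positive, and $\tau(\mathcal M)$ and $\mathcal M'$ agree on $\phi_T$ whenever $S\setminus J\subseteq T\subseteq S$.
2. $P(\mathcal E)>1-\varepsilon$ in $\mathcal M'$, and $P(\mathcal E)<\varepsilon$ in every competitor of $\mathcal M$.

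Then the conclusion of Thm. 1(b) holds with $Q=P(\mathcal E)$.

*Proof.* In both models, let each node of $J$, independently with probability $\delta$, replace its response by a uniformly random constant. Each new factor $\phi_S$ is a positive combination of the old factors $\phi_T$ with $S\setminus J\subseteq T\subseteq S$. So the new model $\mathcal M_\delta$ has positive data, and $\tau(\mathcal M_\delta)$ and $\mathcal M'_\delta$ have equal data. For small $\delta$, we have $Q(\mathcal M'_\delta)>1-\varepsilon$.

Suppose that, for arbitrarily small $\delta$, some low-level model with the data of $\mathcal M_\delta$ had $Q\ge\varepsilon$. By Facts 1 and 2, a limit of these models would be a competitor of $\mathcal M$ with $Q\ge\varepsilon$, contrary to hypothesis 2. ∎

**Conventions.** Let $q$ be a large prime. The following conventions apply to every case except the failure of C4.

Each high-level domain consists of a set of *regular* values and one extra symbol $\bot$. Unless stated otherwise, the regular values of a node used in a construction are $\mathbb F_q$. A node that is given no value has the single regular value $0$ and always returns it.

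In $\mathcal M$ and $\mathcal M'$, node $u$ returns a regular value $X_u$ whatever its parents are, with one exception. A non-root returns a *spare value* $Y_u$ when all its parents equal $\bot$. By default $Y_u=X_u$. In $\mathcal M$, the residual is $\rho(X)$ for a specified function $\rho$ of $X_D$.

We take $J=V$, and we let $\mathcal E$ be the support of the response law of $\mathcal M'$. Thus every identity that holds almost surely in $\mathcal M'$ holds on $\mathcal E$. A factor involves only one of $X_u$ and $Y_u$ for each $u$. Hypothesis 1 of Lemma 5 therefore holds if each such selection has the same joint law in the two models.

We use the following version of the parity construction of Shpitser and Pearl (2006). If $w\notin T$ and $T\cup\{w\}$ is connected, the values $X_u$ for $u\in T$ can be made independent and uniform while $w$ knows their sum. Take a spanning tree rooted at $w$ and put an independent uniform key on each edge. Let $X_u$ be the key on the edge from $u$ toward $w$, minus the keys on its other tree edges.

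In a competitor, define $X_u$ as the common value of $F_u$ on regular parent values, if there is one and it is regular. Otherwise put $X_u=\bot$. For a non-root, put $Y_u=F_u(\bot,\dots,\bot)$. Both are functions of $\lambda_u$. Let $\mathrm{Reg}$ be the event that all $X_u$ are regular, so that $\mathcal E\subseteq\mathrm{Reg}$.

A competitor has the observational law of $\mathcal M$. Its observed values are therefore regular, and a regular $X_u$ equals the observed value of $u$. Hence
$$P(X_T=x_T)\le P^{\mathcal M}(X_T=x_T)\quad\text{for all }T\subseteq V\text{ and regular }x_T,\tag{4}$$
$$R(X_\Pi)=\rho(X)\quad\text{almost surely on }\mathrm{Reg}.\tag{5}$$
In the next three lemmas, probabilities refer to a competitor.

**Lemma 6 (Independent Guesses).** Suppose that, on an event $\mathcal A$, a variable $W$ equals $W'$ and lies in a random list $\mathsf L$ with at most $t$ entries. Suppose $W'$ and $\mathsf L$ are independent, and $P(\mathcal A,W=w)\le1/(tq)$ for all $w$. Then $P(\mathcal A)\le q^{-1/2}$.

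*Proof.* We also have $P(\mathcal A,W=w)\le P(W'=w)P(w\in\mathsf L)$. Take the geometric mean of the two bounds, sum over $w$, and apply Cauchy–Schwarz. ∎

**Lemma 7 (Transfer).** Let $c,c',e$ be nodes with $e\notin N[c]$, and let $X_e$ be uniform on $\mathbb F_q$ in $\mathcal M$. Let $\sigma$ be a polynomial of degree less than $n$ that is determined by $\lambda_c$. Suppose $X_{c'}=\sigma(X_e)$ on an event $\mathcal A\subseteq\mathrm{Reg}$ of probability at least $\eta$. If $q\ge n\lceil4/\eta\rceil^2$, then $\sigma$ equals a function of $\lambda_{c'}$ on a subevent of probability at least $\eta^2/8$.

*Proof.* Fix the latents in $\lambda_c\cap\lambda_{c'}$. Then $X_e$ and $X_{c'}$ depend only on latents outside $\lambda_c$, and the law of $X_e$ is unchanged. Call a polynomial $f$ of degree less than $n$ *heavy* if the event $\{X_e\ne\bot,\ X_{c'}=f(X_e)\}$ has conditional probability at least $\eta/2$.

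By (4), the events of two distinct polynomials overlap with probability at most $n/q$. If $t=\lceil4/\eta\rceil$ polynomials were heavy, the union of their events would have probability at least $t\eta/2-t^2n/(2q)>1$. So at most $4/\eta$ are heavy.

Conditioning on $\lambda_c$ gives $P(\mathcal A,\ \sigma\text{ not heavy})\le\eta/2$. The ordered list of heavy polynomials is a function of $\lambda_{c'}$. Some fixed position in it therefore holds $\sigma$ on a subevent of probability at least $(\eta/2)(\eta/4)$. ∎

Write $X_{-a}$ for the values of all nodes other than $a$.

**Lemma 8 (Decoding).** Let $a\in D\setminus\{v\}$. Suppose that one of the following holds, where $x$ ranges over regular assignments.

1. $a\notin\Pi$, and $(\rho(x),x_{-a})$ determines $x_a$.
2. There are $S\in\mathcal S_v$ and $T\subseteq D\setminus N[S]$ such that $a\notin S\cup T$ and $(\rho(x),x_{S\cup T})$ determines $x$.

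Then every event $\mathcal A\subseteq\mathrm{Reg}$ of probability at least $\eta$ has a subevent of probability at least $\eta^2/4$ on which $X_a$ equals a function of $(\lambda_v,X_{-a})$.

*Proof.* The first case follows from (5). In the second, let $n(x_T)$ count the regular extensions $x$ of $x_T$ for which $E_S(x)$ holds and $R(x_\Pi)=\rho(x)$. This count is a function of $\lambda_S$, and its expectation is determined by the low-level factor of $S$. In $\mathcal M$ the count is at most $1$, so its expectation in the competitor is at most $1$.

Let $\mathsf L$ list the regular $x$ with $x_{-a}=X_{-a}$ and $R(x_\Pi)=\rho(x)$. It is a function of $(\lambda_v,X_{-a})$. On $\mathrm{Reg}$, it contains $X$ by (5), and each of its entries satisfies $E_S(x)$. Hence $|\mathsf L|\le n(X_T)$ on $\mathrm{Reg}$. Since $X_T$ is independent of $\lambda_S$, Markov's inequality gives $P(\mathrm{Reg},\,|\mathsf L|>2/\eta)\le\eta/2$. Some fixed position in $\mathsf L$ therefore holds $X$ on a subevent of probability at least $\eta^2/4$. ∎

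### A.5 Proofs of Sec. 3: The Counterexamples

We verify the hypotheses of Lemma 5 for each way in which safety can fail.

#### Case 1: C1 fails

There are $S\in\mathcal S_v$, $y\in S$ and $z\in pa(y)\setminus(S\cup\Pi)$. In particular, $y\ne v$. Let the values $X_u$ for $u\in S\setminus\{v\}$ be independent and uniform, and let the residual in $\mathcal M$ be their sum. In $\mathcal M'$, all responses are constant. In $\mathcal M$, we depart from the conventions by letting $y$ return $X_y+\mathbf 1[z=\bot]$. The high-level factors agree because $X_y$ is uniform.

In $\mathcal M$, and hence in any competitor, almost surely on $E_S(x)$ we have
$$R(x_\Pi)=\sum_{u\in S\setminus\{v\}}x_u-\mathbf 1[x_z=\bot].$$
On $\mathcal E$, the event $E_S(x)$ holds both for $x=X$ and for the assignment obtained by changing $X_z$ to $\bot$. These assignments agree on $\Pi$ but require different residuals. So $P(\mathcal E)=0$.

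#### Case 2: $v$ is a root and C2 fails

Here $v$ is not universal, and $D$ contains a non-root $y$ that is not universal. The residual $R$ is a function of $\lambda_v$. In each subcase, the values $X_u$ that we use are independent and uniform in both models, and they remain so when $Y_y$ replaces $X_y$. Thus the high-level factors agree.

*(a) $y\notin N[v]$.* Take a bidirected path $v,u_1,\dots,u_k,y$, and put $W=\sum_iX_{u_i}$. In $\mathcal M$, let $R=W$. In $\mathcal M'$, let $Y_y=X_y+W$. On $\mathcal E$ in a competitor, $W$ equals both $R$ and $Y_y-X_y$, which are independent. By (4) and Lemma 6, $P(\mathcal E)\le q^{-1/2}$.

*(b) $y\in N(v)$, and one of $N[v]$ and $N[y]$ contains the other.* Their union is not $D$. So some $b$ outside the union is adjacent to some $a$ inside it, and $a\notin\{v,y\}$. In $\mathcal M$, let $R=X_y+X_a+X_b$. In $\mathcal M'$, let $Y_y=X_y+X_v+X_a$. On $\mathcal E$ in a competitor,
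$$X_b=R-Y_y+X_v .$$
The two sides read disjoint latents, so Lemma 6 gives $P(\mathcal E)\le q^{-1/2}$.

*(c) $y\in N(v)$, and there are $e\in N[v]\setminus N[y]$ and $b\in N[y]\setminus N[v]$.* The regular values of $y$ are $\mathbb F_q^3$. In $\mathcal M$, the nodes $v$ and $y$ share $X_y$, and $R$ is its first coordinate. In $\mathcal M'$, they share a uniform polynomial $\sigma(t)=\sigma_0+\sigma_1t$. Also, $v$ knows $X_e$ and $y$ knows $X_b$. With private uniform $\kappa_0,\kappa_1$, set
$$X_v=\sigma(X_e),\qquad X_y=(\sigma_1+X_b,\kappa_0,\kappa_1),\qquad Y_y=X_y+(0,\sigma_0,\sigma_1).$$

Suppose a competitor has $P(\mathcal E)\ge\varepsilon$. The polynomial $\sigma$ is read from $Y_y-X_y$, so it is a function of $\lambda_y$. Apply Lemma 7 to $(y,v,e)$. On a subevent of probability at least $\varepsilon^2/8$, the value $X_b=R-\sigma_1$ equals a function of $\lambda_v$. For large $q$, this contradicts Lemma 6.

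#### Case 3: $v$ is a non-root and C3 fails

Take $S\in\mathcal S_v$ and $b\in B\cap N[S]$ with $b\notin S\cap\Pi$. Let $v,u_1,\dots,u_k,b$ be a shortest bidirected path with interior in $S$. Then $k\ge1$ and $u_2,\dots,u_k,b\in B$. Give all nodes on the path independent uniform values. In $\mathcal M$, let $\rho(x)=x_b+\sum_ix_{u_i}$. In $\mathcal M'$, let $Y_v=X_v+X_{u_1}$. The high-level factors agree.

Suppose a competitor has $P(\mathcal E)\ge\varepsilon$. Lemma 8 applies to $b$, through its first case if $b\notin\Pi$ and through its second case with $T=\emptyset$ if $b\notin S$. On $\mathcal E$, both $X_v$ and $X_{u_1}=Y_v-X_v$ equal functions of $\lambda_v$. So, on a subevent of probability at least $\varepsilon^2/4$, the vector
$$W=(X_{u_2},\dots,X_{u_k},X_b)$$
lies in a list of $q^{k-1}$ entries determined by $\lambda_v$. But $W$ is a function of $\lambda_B$, and by (4) it takes each regular value with probability at most $q^{-k}$. For large $q$, this contradicts Lemma 6.

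#### Case 4: $v$ is a non-root and C4 fails

Let $S,S'$ violate C4. Put $U=(S\cup S')\cap N(v)$ and $O=(N(v)\cap\Pi)\setminus U$. Then no member of $\mathcal S_v$ both contains $U$ and avoids $O$.

This case does not use $\bot$. The nodes of $N[v]$ have domain $\mathbb F_q$. All others have domain $\{0,1\}$ and return $0$. Each $u\in N(v)$ returns an independent uniform constant $X_u$ that it shares with $v$. Set
$$F_v(p)=\begin{cases}t+\sum_{u\in U}X_u&\text{if }X_u\ne p_u\text{ for all }u\in O,\\0&\text{otherwise.}\end{cases}$$
In $\mathcal M$, take $t=0$ and residual $X_{N(v)}$. In $\mathcal M'$, take $t=1$.

The two models agree on $\phi_T$ if $v\notin T$. They agree if $T$ meets $O$, since the second line of the definition then applies on $E_T(x)$. They also agree if $T$ omits some $u\in U$, by shifting $X_u$. So hypothesis 1 of Lemma 5 holds with $J=V\setminus N(v)$.

Call an assignment $x$ *marked* if $x_v=1+\sum_{u\in U}x_u$ and $x$ vanishes outside $U\cup\{v\}$. Let
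$$\mathcal E=\bigcup_{x\text{ marked}}\big(E_S(x)\cap E_{S'}(x)\big).$$
In $\mathcal M'$, this event holds whenever $X_u\neq0$ for all $u\in O$. So it has probability at least $1-|O|/q$.

Now take a competitor and a marked $x$, and write $r=R(x_\Pi)$. The low-level factors of $S$ and $S'$ force $r_U=x_U$ on $E_S(x)\cap E_{S'}(x)$. The factor of $S$ also forces either $x_v=\sum_{u\in U}r_u$ or $r_u=0$ for some $u\in O$. The first alternative is impossible, because $x$ is marked. Therefore
$$P(\mathcal E)\le\sum_{x\text{ marked}}P\big(E_S(x),\ r_U=x_U,\ r_u=0\text{ for some }u\in O\big).$$
The right side is determined by the low-level factor of $S$, so we may evaluate it in $\mathcal M$. There the events are disjoint, and each implies $X_u=0$ for some $u\in O$. Hence $P(\mathcal E)\le|O|/q$.

#### Case 5: $v$ is a non-root, C3 holds and C5 fails

Let $C$ be a component that violates C5. In $\mathcal M$, the residual $\rho(x)$ will consist of the values of all exposed nodes. Lemma 8 then applies to any exposed node $a$. If $a\notin\Pi$, use its first case. If $a\notin S$ for some $S\in\mathcal S_v$, use its second case with $T=B\setminus S$. This set avoids $N[S]$ by C3, and all nodes of $D\setminus(S\cup T)$ are exposed.

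*(a) $C$ contains an opaque node $y$.* Then $y$ is a non-root. Take a bidirected path $a,u_1,\dots,u_k=y$ with $a$ exposed and all $u_i\in C$. Give these nodes independent uniform values. In $\mathcal M$, node $v$ knows $X_a$. In $\mathcal M'$, let $Y_y=X_a+\sum_iX_{u_i}$. The high-level factors agree.

On $\mathcal E$, the vector $W=(X_a,X_{u_1},\dots,X_{u_k})$ equals a function of $\lambda_C$. If a competitor has $P(\mathcal E)\ge\varepsilon$, then by Lemma 8, on a subevent of probability at least $\varepsilon^2/4$, $W$ lies in a list of $q^k$ entries determined by $\lambda_v$. For large $q$, this contradicts (4) and Lemma 6.

*(b) $C$ contains no opaque node.* Take a shortest violating path $c_0\Rightarrow\dots\Rightarrow c_m$. Then $m\ge1$, the nodes $c_0,\dots,c_{m-1}$ lie in $N(C)\subseteq N(v)$, and $c_1,\dots,c_m$ are not opaque. By minimality and (1), $N[C]\subseteq N[c_i]$ for $i\le m-2$. So the path is a clique.

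We next choose an exposed node $a$. If $c_0$ is exposed, put $a=c_0$. Otherwise, take any exposed $a\in N(C)$. If $a$ has an arrow into $C$, replace the path by that arrow, so that again $a=c_0$. If it has none, (1) shows that $a$ is adjacent to the whole path. In all cases $\{a,c_0,\dots,c_m\}$ is a clique, and either $c_0=a$ or $c_0$ is a non-root.

For $1\le i\le m$, choose $e_i\in N[c_i]\setminus N[c_{i-1}]$. These nodes lie outside the clique and differ from $v$. They are also distinct. Indeed, for $i<j$, minimality implies that $c_{i-1}$ dominates $c_j$, so $e_j\in N[c_{i-1}]$. Write $c=c_{m-1}$, $b=c_m$ and $e=e_m$.

**The two models.** Let $k$ be a large integer, and put $d=2m-1$ and $n=kd$. Identify $\mathbb F_q^n$ with the polynomials of degree less than $n$. Identify $\{1,\dots,k\}$ with the integers modulo $k$.

Take independent uniform variables $\sigma,s\in\mathbb F_q^n$, $\ell\in\{1,\dots,k\}$ and $t_1,\dots,t_{m-1}\in\mathbb F_q$. Let $h'$ be independent and uniform modulo $k$ if $e\in N(v)$, and let $h'=0$ otherwise. In both models,
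$$X_a=\sigma,\qquad X_{e_i}=t_i,\qquad X_{c_i}=\sigma(t_i)\qquad(1\le i<m),$$
$$X_b=(\ell,s_1,\dots,s_{\ell d}),\qquad X_e=\ell+h' .$$
If $c_0\ne a$, set $X_{c_0}=0$ and $Y_{c_0}=\sigma$. The value $X_v$ is private and uniform on $\mathbb F_q^n\times\{1,\dots,k\}$. The regular values of each node are the ranges of these expressions. Each $t_i$ is shared by $c_i$ and $e_i$, and also by $v$ if $e_i\in N(v)$. The two models place the remaining randomness differently.

- In $\mathcal M$, $\sigma$ is shared on the clique $\{v,a,c_0,\dots,c_{m-1}\}$, and $s$ is private to $b$. If $e\in N(v)$, then $\ell$ is private to $b$, and $X_e$ is an independent uniform value shared with $v$. Otherwise $b$ and $e$ share $\ell$. Thus $v$ knows the value of every exposed node, as the residual requires.
- In $\mathcal M'$, $s$ is shared on $\{a,c_0,\dots,c_m\}$, an independent uniform $h$ is shared on $\{v,a,c_0,\dots,c_{m-1}\}$, and $\sigma=s+h$. The nodes $b$ and $e$ share $\ell$, and $v$ and $e$ share $h'$ if they are adjacent. Finally, $Y_v=X_v+(h,h')$.

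The responses of the nodes other than $v$ have the same joint law in both models. Each of $X_v$ and $Y_v$ is uniform and independent of them. So the high-level factors agree.

**Competitors.** Suppose a competitor has $P(\mathcal E)\ge\varepsilon$. On $\mathcal E$, put $\sigma=X_a$, $(h,h')=Y_v-X_v$ and $s=\sigma-h$. Let $\ell$ be the first entry of $X_b$. All the displayed identities hold on $\mathcal E$, and there $\sigma$ equals a function of $\lambda_{c_0}$.

Apply Lemma 7 to $(c_{i-1},c_i,e_i)$ for $i=1,\dots,m-1$, and then apply Lemma 8. For large $q$, this yields an event $\mathcal A\subseteq\mathcal E$ and functions $g,g'$ such that
$$\sigma=g(\lambda_c)=g'(\lambda_v,X_{-a})\quad\text{on }\mathcal A .$$
Moreover $P(\mathcal A)\ge\eta$, where $\eta>0$ depends only on $\varepsilon$ and $m$.

On $\mathcal E$, once $\lambda_v$ and $\ell=j$ are given, $X_{-a}$ has at most $q^{2(m-1)+jd}=q^{(j+1)d-1}$ possible values. Applying $g'$ to them and subtracting $h$ gives a list $\mathsf L_j$ of at most that size, determined by $\lambda_v$. On $\mathcal A$, we have $s\in\mathsf L_\ell$.

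First consider the part of $\mathcal A$ on which $s\in\mathsf L_j$ for some $j<\ell$. For each value of $\ell$, this confines $X_b$ to at most $kq^{\ell d-1}$ values determined by $\lambda_v$. The variable $X_b$ is independent of $\lambda_v$, and by (4) it takes each such value with probability at most $k^{-1}q^{-\ell d}$. Summing over $\ell$, this part has probability at most $k/q$.

On the rest of $\mathcal A$, the following three quantities all equal $\ell$:
$$f_1=\min\{j: g(\lambda_c)-h\in\mathsf L_j\},\qquad f_2=\text{the first entry of }X_b,\qquad f_3=X_e-h' .$$
Set each of them to $\bot$ where it is undefined. They read $\lambda_c\cup\lambda_v$, $\lambda_b$ and $\lambda_e\cup\lambda_v$, respectively. A clique that contains $b$ omits $v$, and it cannot contain both $c$ and $e$. So no latent is read by all three. By (4), $P(f_2=j)\le1/k$. Fact 3 and Cauchy–Schwarz give
$$\sum_{j=1}^kP(f_1=f_2=f_3=j)\le k^{-1/2}\sum_{j=1}^k\sqrt{P(f_1=j)P(f_3=j)}\le k^{-1/2}.$$
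Hence $\eta\le k/q+k^{-1/2}$. This is false if we choose $k$ large and then $q$ large.

#### Completing the proofs

*Proof of Thm. 1.* Part (a) was proved in App. A.3. Cases 1–5 cover every unsafe node, and in each case the choice of parameters does not depend on the competitor. Lemma 5 gives part (b). For the running time, $|\mathcal S_v|\le|\mathbb Z|$. Conditions C1–C4 compare sets over at most triples from $\mathcal S_v$, and C5 is one reachability test for each component of $B$. ∎

*Proof of Corol. 1.* Here $\mathcal S_v=\{D\}$, $B=\emptyset$, and $v$ is universal. Conditions C2–C5 hold automatically, and C1 is the stated condition. ∎

*Proof of Corol. 2.* Every $\mathcal G$-constrained neural causal model is a model in the sense of Def. 1. Conversely, every SCM on $\mathcal G$ with finite domains has the same counterfactual distributions as some such neural model (Xia, Pan and Bareinboim 2023, Thm. 2). The two computed values are therefore $\min\Theta_H$ and $\max\Theta_H$, and Thm. 1 applies. ∎

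## B Background on Abstractions and Bounds

**Identification.** The closest results are the two duality theorems of Xia and Bareinboim (2024, 2025). Both compare a low-level model with high-level models fitted to abstracted data, and both concern point identification. Anand et al. (2023) and Nykänen et al. (2026) study what clustering variables does to identifiability. Their question concerns lost knowledge of the graph. We hold the cluster graph fixed and study lost data.

**Bounds.** Bounding through response functions goes back to Balke and Pearl (1997), and Zhang, Tian and Bareinboim (2022) extended it to general diagrams. In the instrumental variable graph, Gabriel, Sachs and Sjölander (2024) study coarsened treatments. Mirzanejad (2026) shows that a mean-preserving compression of the outcome keeps the bounds valid but can turn an identified effect into an interval of width one. Covariates can also narrow bounds (Kuroki and Cai 2006; Jonzon et al. 2025). Thm. 1 treats all diagrams and all counterfactual queries, with experiments, and gives a condition that is both necessary and sufficient. Bellot (2026) gives a graphical criterion for a different property, namely that the bounds solve one linear program.

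**Borrowed techniques.** Lemma 3 is related to the replacement of latent variables by directed edges in Evans (2016), but it must preserve the full response law. The use of perfect correlation to locate the latent behind a variable appears in Fritz (2012). Finner's inequality was applied to such networks by Renou et al. (2019). The counting step in Lemma 7 is the standard Johnson-type list-size bound for Reed–Solomon codes.
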